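# Instance-Optimal Convergence of a Stochastic Projection-free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lafond, Wai and Moulines showed that the Frank-Wolfe algorithm with gradient errors of size $\varepsilon_t=\mathcal O(\sqrt{\eta_t/t})$ converges as $\mathcal O(\varepsilon_t)$, and as $\mathcal O(\varepsilon_t^2)$ if the objective is strongly convex with an interior minimizer. We determine the optimal dependence on these errors for every smooth convex problem on a compact convex set. Let $\omega(\varepsilon)$ be the largest loss in objective value that a *constant* gradient bias of Euclidean norm at most $\varepsilon$ can cause. For any $\alpha>0$, we give an algorithm that converges as $\omega((1+\alpha)\varepsilon_t)+\mathcal O(1/t)$ under arbitrary, even adversarial, errors. It uses at most one gradient estimate and one linear optimization per iteration, and knows neither $\varepsilon_t$ nor $\omega$. A lower bound matches the first term on each instance. In particular, strong convexity alone gives the rate $\mathcal O(\eta_t/t)$. We also prove that the original algorithm does not have this property.

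## 1 Introduction

This paper concerns the problem

$$\min_{\theta\in\mathcal C} f(\theta),\tag{1}$$

where $f$ is convex and continuously differentiable, and $\mathcal C$ is a compact convex subset of a Euclidean space. Passing to the affine hull if necessary, we suppose that $\mathcal C$ has non-empty interior. Linear functions can be minimized over $\mathcal C$, but projections are not available.

At iteration $t$, an algorithm may choose one point $x\in\mathcal C$ and observe

$$\hat\nabla f(x)=\nabla f(x)+\epsilon_t .\tag{2}$$

Only the size of $\epsilon_t$ is controlled. The errors may be biased and may depend on the whole past. In this setting, Lafond et al. (2015) studied the stochastic Frank-Wolfe (sFW) algorithm

$$a_t\in\arg\min_{a\in\mathcal C}\langle\hat\nabla f(\theta_t),a\rangle,\qquad \theta_{t+1}=\theta_t+\gamma_t(a_t-\theta_t),\qquad\gamma_t=\frac K{t+K-1},\tag{3}$$

where $K$ is a positive integer.

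In (3), each new error can steer the linear optimization to a different distant point of $\mathcal C$. We instead keep the estimate $g$ obtained at an *anchor* $x$, and take Frank-Wolfe (FW) steps on the model

$$q(y)=\langle g,y-x\rangle+\beta\psi(y-x),\qquad\psi=\tfrac12\|\cdot\|_\star^2 .$$

The anchor moves when the duality gap of the model is small. The norms and the constants $\rho,\kappa$ are defined under Notation, and $L$ is a Lipschitz constant of $\nabla f$.

---

**Algorithm 1** $\mathrm{Phase}(x,\beta,N,m)$, which lasts $N$ iterations.

1. In the first iteration, set $B=\kappa\beta\rho^2$, $\tau=mB/N$, $y\leftarrow x$ and $g\leftarrow\hat\nabla f(x)$.
2. In each of the next $N-1$ iterations, compute
$$w\leftarrow g+\beta\nabla\psi(y-x),\qquad a\in\arg\min_{a'\in\mathcal C}\langle w,a'\rangle,\qquad G\leftarrow\langle w,y-a\rangle .$$
   - If $G>\tau$, take an **FW step**: $y\leftarrow y+\min\{1,G/B\}(a-y)$.
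   - Otherwise, take an **anchor step**: $g'\leftarrow\hat\nabla f(y)$, then $(x,g)\leftarrow(y,g')$.
3. **Return** $x$.

---

**Algorithm 2** Anchored Frank-Wolfe algorithm, with an integer parameter $M\ge1$.

Let $s_0=1$, $T_j=\lceil s_j/M\rceil$, $s_{j+1}=s_j+T_j$ and $m=8(M+1)$. Stage $j$ occupies the $T_j$ iterations starting at $s_j$.

1. Pick any $z\in\mathcal C$ and compute $x\in\arg\min_{a\in\mathcal C}\langle\hat\nabla f(z),a\rangle$. This takes one iteration.
2. For $i=0,1,\dots$, as long as the phase fits in the stage, set $x\leftarrow\mathrm{Phase}(x,(4M+1)L,2^im,m)$.
3. **Report** $\theta_t=x$ for $s_{j+1}\le t<s_{j+2}$.

---

Like sFW, Algorithm 2 stores a constant number of vectors, queries only feasible points and never evaluates $f$.

**Organization.** Section 2 gives the upper and lower bounds and proves the main theorem. Section 3 treats two learning problems. The remaining proofs are in Appendix A.

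**Notation.** Gradients are measured in a norm $\|\cdot\|$ and points in its dual $\|\cdot\|_\star$. The diameter of $\mathcal C$ in $\|\cdot\|_\star$ is $\rho$. We suppose that $\psi$ is differentiable and that, for some $\kappa\ge1$ and all $d,z$,

$$\psi(d+z)\le\psi(d)+\langle\nabla\psi(d),z\rangle+\tfrac\kappa2\|z\|_\star^2 .$$

The Euclidean norm $\|\cdot\|_2$ has $\kappa=1$. Any norm acquires this property after the arbitrarily small change of $\|\cdot\|^2$ into $\|\cdot\|^2+c\|\cdot\|_2^2$, because the conjugate of a strongly convex function is smooth. Recall that $\|\nabla\psi(d)\|=\|d\|_\star$ and $\langle\nabla\psi(d),d\rangle=\|d\|_\star^2$.

We write $h=f-\min_{\mathcal C}f$, and $\Theta^\star$ for the set of minimizers. For a vector $v$, let $f_v=f+\langle v,\cdot\rangle$ and $h_v=f_v-\min_{\mathcal C}f_v$.

### 1.1 Contributions & Related Works

Our only assumption on the errors is the following.

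**H1.** *For a non-increasing sequence $(\varepsilon_t)$, with probability at least $1-\Delta$, we have $\|\epsilon_t\|\le\varepsilon_t$ for all $t\ge1$.*

Lafond et al. (2015) consider the case

$$\varepsilon_t=\sigma\sqrt{\eta_t/(t+K-1)}\to0,\qquad \sigma>0,\quad \eta_t\ge1\text{ non-decreasing}.\tag{4}$$

Their Theorem 1 gives $h(\theta_t)=\mathcal O(\sqrt{\eta_t/t})$ for sFW when the curvature constant $C_f$ is finite. If $f$ is also $\mu$-strongly convex, with its minimizer at distance $\delta>0$ from the boundary, it gives

$$h(\theta_t)\le\frac{3(1+K^{-1})(\rho\sigma+KC_f/2)^2}{\delta^2\mu}\cdot\frac{\eta_t}{t+K-1}.\tag{5}$$

We replace the two rates by a single bound in terms of the non-decreasing function

$$\omega(\varepsilon):=\max\big\{h(u):\ u\in\arg\min_{\mathcal C}f_v,\ \|v\|\le\varepsilon\big\}.\tag{6}$$

The maximum is attained by compactness. Our contributions are as follows.

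- Algorithm 2 converges as $\omega(\chi\varepsilon_t)+\mathcal O(1/t)$ under (4), with $\chi$ an absolute constant. In the Euclidean norm, $\chi$ can be made arbitrarily close to $1$ (Theorem 1). This dependence on the errors is optimal on each instance (Proposition 1).
- Consequently the rate is always $o(\sqrt{\eta_t/t})$. It is $\mathcal O(\eta_t/t)$ on every compact convex set under strong convexity, or merely quadratic growth (Corollary 1). These rates do not require knowing $L$ (Theorem 2).
- The change of algorithm is necessary. For sFW, neither the interior assumption nor the factor $\delta^{-2}$ in (5) can be removed (Proposition 2).

*Projection-free methods under H1.* On general sets, the bounds we know of are linear in the error level, of the form $\mathcal O(1/t+\rho\varepsilon)$ (Freund and Grigas, 2016; Hu, 2026). The revised paper of Lafond et al. (2016) extends the quadratic dependence to polytopes by using away steps. For polytopes and interior minimizers, it also obtains rates beyond $1/t$ when the errors decay faster than (4). Zhuo et al. (2020) study pairwise steps with robust estimates, again on polytopes.

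*Sliding.* The inner loop of Algorithm 1 is that of conditional gradient sliding (Lan and Zhou, 2016). Stochastic sliding attains $\mathcal O(1/t)$ for strongly convex objectives on general sets, but its analysis uses unbiased estimates and a known $\mu$. Takahashi (2026) gives an adaptive version for exact gradients. Halving a gap tolerance appears in Braun et al. (2017), and amortized counts of FW steps in Garber and Kretzu (2022).

*The function $\omega$.* The quantity (6) corresponds to the largest $\varepsilon$-critical value of the problem. Such values describe the limiting behavior of biased subgradient methods (Solodov and Zavriev, 1998; Bolte et al., 2024). Under an error bound of order $p$, the latter paper also proves a rate $\mathcal O(\varepsilon^{p/(p-1)}+t^{-1/2})$ for unconstrained convex problems. Instance-wise lower bounds based on linear perturbations appear in Zhu et al. (2016).

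To our knowledge, reaching the level $\omega$ on every instance, at the error-free cost in linear optimizations, is new. A direct count allows order $1/\tau$ models, each costing order $1/\tau$ FW steps. We show that until this level is reached, the decrease of the model is also a decrease of $f$, and that afterwards the anchors stay at this level. The total cost is then of order $1/\tau$.

## 2 Main Results

We use two assumptions on $f$. The second is needed only for some special cases.

**H2.** *For some $L>0$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|_\star$ on $\mathcal C$.*

This is equivalent to the assumption $C_f<\infty$ of Lafond et al. (2015); see Lemma 4.

**H3.** *The function $f$ is $\mu$-strongly convex on $\mathcal C$ with respect to $\|\cdot\|_2$. Its minimizer is denoted by $\theta^\star$.*

Let $c_0=1$ if $\|\cdot\|$ is the Euclidean norm and $c_0=3$ otherwise. Put

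$$\chi_M=(1+1/M)(c_0+1/M),\qquad t_M=\max\big\{1,\lfloor t/(1+1/M)^2\rfloor\big\}.$$

**Theorem 1.** *Under H1 and H2, with probability at least $1-\Delta$, Algorithm 2 satisfies for all $t\ge2$*

$$h(\theta_t)\le\omega(\chi_M\,\varepsilon_{t_M})+160(M+1)^4\,\frac{\kappa L\rho^2}{t}.\tag{7}$$

**Corollary 1.** *Suppose also that (4) holds. On the same event:*

*(i) $h(\theta_t)=o(\sqrt{\eta_t/t})$.*

*(ii) If $h\ge\lambda\operatorname{dist}(\cdot,\Theta^\star)^p$ on $\mathcal C$ for some $\lambda>0$ and $p>1$, then $h(\theta_t)=\mathcal O\big((\eta_t/t)^{p/(2p-2)}+1/t\big)$.*

*(iii) Under H3, with the Euclidean norm and $M=1$,*

$$h(\theta_t)\le\frac{56\,\sigma^2}{\mu}\cdot\frac{\eta_t}{t+K-1}+\frac{2560\,L\rho^2}{t}\qquad\text{for all }t\ge2.\tag{8}$$

*(iv) Under H3, with the Euclidean norm, if $\eta_t\to\infty$ then $\limsup_t h(\theta_t)/\varepsilon_t^2\le(1+1/M)^6/(2\mu)$.*

Whenever (5) applies, the bound (8) is at most an absolute constant times (5), whichever norm is used in (5). This is checked after Lemma 4. We now turn to lower bounds.

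**Proposition 1.** *For every $f$, $\mathcal C$, $\varepsilon>0$ and $M\ge1$, there is a vector $v$ with $\|v\|\le\varepsilon$ such that*

$$h(\theta)+M\,h_v(\theta)\ge\omega\Big(\frac{\varepsilon}{1+1/M}\Big)\qquad\text{for all }\theta\in\mathcal C.\tag{9}$$

**Remark 1 (tightness).** Apply Proposition 1 with $\varepsilon=\varepsilon_t$. Up to iteration $t$, exact gradients of $f_v$ are valid estimates for $f$ under H1, so no algorithm can distinguish the two problems. Consider any algorithm that guarantees accuracy $A/t$ with exact gradients. It may be randomized and may use projections. By (9), there are errors satisfying H1 under which

$$\mathbb E\,h(\theta_t)\ge\omega\big(\varepsilon_t/(1+1/M)\big)-MA/t .$$

In the Euclidean norm and under (4), this matches (7) up to $\mathcal O(1/t)$ and a factor arbitrarily close to $1$ in the argument of $\omega$. Even without a guarantee for exact gradients, the case $M=1$ shows that every algorithm loses at least $\omega(\varepsilon_t/2)/2$ on $f$ or on $f_v$.

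The constant $1/(2\mu)$ in Corollary 1(iv) is the usual two-point bound. Let $\|v\|_2=\varepsilon_t$ and suppose $\pm v/\mu\in\mathcal C$. The estimate $\mu\theta$ is valid for both functions $\frac\mu2\|\theta\pm v/\mu\|_2^2$, and their average is at least $\varepsilon_t^2/(2\mu)$ everywhere.

The term $L\rho^2/t$ is necessary in the worst case over dimensions for methods that return convex combinations of the computed atoms (Jaggi, 2013). We do not claim that this term is optimal on each instance.

**Proposition 2.** *Let $f(\theta)=\frac12\|\theta\|_2^2$ on $\mathbb R^2$ and let $\varepsilon_t$ be as in (4). There are errors with $\|\epsilon_t\|_2=\varepsilon_t$ for which sFW satisfies the following for all large $t$.*

*(i) On $\mathcal C=\{(\xi,\zeta):|\xi|^p\le\zeta\le1\}$ with $p\ge2$, we have $h(\theta_t)\ge\frac18(\varepsilon_t/p)^{2p/(2p-1)}$.*

*(ii) On the triangle with vertices $(\pm1,c)$ and $(0,-c)$, where $0<c\le1/2$, we have $h(\theta_t)\ge\varepsilon_t^2/(64\delta^2)$. Here $\delta=c/\sqrt{1+4c^2}$ is the distance from $\theta^\star=0$ to the boundary.*

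The rate in (i) is $(\eta_t/t)^{p/(2p-1)}$, and its exponent tends to $1/2$ as $p$ grows. Algorithm 2 converges as $\eta_t/t$ on all these problems.

To dispense with $L$, we add a *guard* to the anchor step. After computing $g'$, the phase is aborted and returns the current anchor $x$ if

$$\|g'-g\|\,\|y-x\|_\star>\tfrac12\langle g,x-y\rangle .\tag{10}$$

The *guarded algorithm* takes an arbitrary guess $L_0>0$. It is Algorithm 2 with $M=1$ and step 2 replaced as follows. Let $N_i=\lfloor T_j/(i+1)^2\rfloor$. For the indices $i\ge1$ with $N_i\ge256$, in decreasing order, set $x\leftarrow\mathrm{Phase}(x,2^{i+2}L_0,N_i,256)$, using the guard.

**Theorem 2.** *Assume H1 and H2. Let $\Lambda=\max\{L,L_0\}$ and $t_1=\max\{1,\lfloor t/4\rfloor\}$. With probability at least $1-\Delta$, the guarded algorithm satisfies for all $t\ge2$*

$$h(\theta_t)\le\omega(34\varepsilon_{t_1})+\frac{4\varepsilon_{t_1}^2}{\Lambda}+2^{16}\log_2^2\Big(\frac{8\Lambda}{L_0}\Big)\frac{\kappa\Lambda\rho^2}{t}.$$

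Thus Corollary 1(i), and Corollary 1(ii) for $p\ge2$, hold for an algorithm that knows no constant attached to $f$ or to the errors.

**Remark 2.** Unlike sFW, our algorithms depend on a choice of norm, and the reported point changes only once per stage. For the $\ell_1$ and trace norms, the smoothing described under Notation makes $\kappa$ grow with the dimension. Section 3 avoids this under H3. The numerical constants have not been optimized.

*Proof of Theorem 1.* We work on the event of H1, where the argument is deterministic. Fix a stage $j$, and write $T=T_j$ and $\varepsilon=\varepsilon_{s_j}$. All errors in this stage have norm at most $\varepsilon$.

**Approximate stationarity.** The first lemma is an instance of the variational argument of Ekeland (1974).

**Lemma 1.** *Let $b,\tau\ge0$. If $y\in\mathcal C$ satisfies $f(y)-f(u)\le\tau+b\|y-u\|_\star$ for all $u\in\mathcal C$, then for every $M\ge1$,*

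$$h(y)\le\omega\big((1+1/M)b\big)+(M+1)\tau .$$

*Proof.* Put $b'=(1+1/M)b$ and let $u$ minimize $f+b'\|\cdot-y\|_\star$ over $\mathcal C$. By the optimality condition, $u$ minimizes $f_v$ over $\mathcal C$ for some $\|v\|\le b'$. Hence $h(u)\le\omega(b')$.

Comparing $u$ with $y$ gives $D:=f(y)-f(u)\ge b'\|y-u\|_\star$. The hypothesis then yields $D\le\tau+\frac M{M+1}D$, that is, $D\le(M+1)\tau$. □

**Effect of one anchor step.** Note that $w=\nabla q(y)$ and that, for $\gamma\in[0,1]$,

$$q(y+\gamma(a-y))\le q(y)-\gamma G+\gamma^2B/2 .\tag{11}$$

An FW step minimizes the right-hand side over $\gamma\in[0,1]$. Since $q(x)=0$, we always have $q(y)\le0$. At an anchor step, $\langle w,y-u\rangle\le\tau$ for all $u\in\mathcal C$, so convexity gives

$$f(y)-f(u)\le\langle\nabla f(y),y-u\rangle\le\tau+\|w-\nabla f(y)\|\,\|y-u\|_\star .\tag{12}$$

**Lemma 2.** *Let $\beta=(4M+1)L$. At each anchor step from $x$ to $y$, at least one of the following holds:*

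*(a) $y\ne x$ and $f(y)\le f(x)+q(y)$;*

*(b) $h(y)\le\omega(\chi_M\varepsilon)+(M+1)\tau$.*

*Proof.* Let $d=y-x$ and $e=g-\nabla f(x)$. By H2,

$$f(y)-f(x)\le\langle g-e,d\rangle+\tfrac L2\|d\|_\star^2=q(y)-\big(2ML\|d\|_\star^2+\langle e,d\rangle\big).$$

If the last bracket is positive, then (a) holds. Otherwise

$$2ML\|d\|_\star^2+\langle e,d\rangle\le0,\tag{13}$$

and in particular $2ML\|d\|_\star\le\varepsilon$. Write

$$w-\nabla f(y)=\big[e+4ML\nabla\psi(d)\big]+\big[L\nabla\psi(d)+\nabla f(x)-\nabla f(y)\big].$$

The second bracket has norm at most $2L\|d\|_\star\le\varepsilon/M$. The first has norm at most $3\varepsilon$. In the Euclidean case its norm is at most $\varepsilon$, because by (13),

$$\|e+4MLd\|_2^2=\|e\|_2^2+8ML\big(\langle e,d\rangle+2ML\|d\|_2^2\big)\le\varepsilon^2 .$$

So $\|w-\nabla f(y)\|\le(c_0+1/M)\varepsilon$, and (b) follows from (12) and Lemma 1. □

**Effect of one phase.** We state the next lemma in a form that also serves for Theorem 2.

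**Lemma 3.** *Consider a phase with input $x_{\rm in}$ and $N\ge m\ge16$. Let $\nu>0$ and $U\in\mathbb R$. Suppose that every completed anchor step satisfies*

*(a) $y\ne x$ and $f(y)\le f(x)+\nu q(y)$, or (b) $h(y)\le U$.*

*Then every anchor satisfies $h\le\max\{U,h(x_{\rm in})\}$. If the phase runs for all $N$ iterations, its output satisfies*

$$h(x_{\rm out})\le\max\{U,\ h(x_{\rm in})-\nu m\tau/8\}.$$

*Proof.* A step of type (a) does not increase $h$. This proves the first claim. It also shows that after one step of type (b), all later anchors have $h\le U$. We may therefore suppose that all anchor steps are of type (a).

Since $\tau\le B$, we can take $\gamma=\tau/B$ in (11). Each FW step thus decreases $q$ by at least $\tau^2/(2B)$.

Next we bound the number of consecutive FW steps. Let $r_k$ be the value of $q(y)-\min_{\mathcal C}q$ after $k$ FW steps on one model. The gap at that point is at least $r_k$, so (11) gives

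$$r_{k+1}\le(1-\gamma)r_k+\gamma^2B/2\qquad\text{for all }\gamma\in[0,1].$$

Taking $\gamma=2/(k+2)$, induction yields $r_k\le2B/(k+2)$ for $k\ge1$. Thus $r_k\le\tau$ at $k=\lfloor2B/\tau\rfloor$, after which at most $2B/\tau$ further FW steps are possible. One model therefore receives at most $4B/\tau=4N/m\le N/4$ FW steps.

Discard the first iteration of the phase and the FW steps that follow the last anchor step. At least $3N/4-1\ge N/2$ iterations remain. As $y\ne x$ in (a), every anchor step is preceded by an FW step on the same model. So at least $N/4$ of the remaining iterations are FW steps. Summing (a) over the anchor steps gives

$$f(x_{\rm in})-f(x_{\rm out})\ge\nu\cdot\frac N4\cdot\frac{\tau^2}{2B}=\frac{\nu m\tau}8 .\qquad\square$$

**Effect of one stage.** Let $W=\omega(\chi_M\varepsilon)$, $B=(4M+1)\kappa L\rho^2$ and $\tau_i=2^{-i}B$. For $i\ge0$, $\tau_i$ is the tolerance of phase $i$.

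By H2 and convexity, the point $x$ of step 1 satisfies, for all $u\in\mathcal C$,

$$f(x)-f(u)\le\langle\nabla f(z),x-u\rangle+L\rho^2/2\le\varepsilon\|x-u\|_\star+L\rho^2/2 .\tag{14}$$

Lemma 1 then gives $h(x)\le W+(M+1)\tau_{-1}$.

Suppose that the input of phase $i$ satisfies $h\le W+(M+1)\tau_{i-1}=W+2(M+1)\tau_i$. By Lemma 2, we can apply Lemma 3 with $\nu=1$ and $U=W+(M+1)\tau_i$. Since $m/8=M+1$, the output satisfies $h\le W+(M+1)\tau_i$.

Let $I$ be the last phase that is run, with $I=-1$ if there is none. Phase $I+1$ does not fit, so $1+m(2^{I+2}-1)>T$ and $\tau_I\le4mB/T$. The stage thus returns a point with

$$h\le W+32(M+1)^2(4M+1)\kappa L\rho^2/T .\tag{15}$$

**From stages to iterations.** Let $s_{j+1}\le t<s_{j+2}$. Then $t\le(1+1/M)s_{j+1}$.

Since $s_{j+1}<(1+1/M)(s_j+1)$, we get $t_M\le s_j$, and so $\varepsilon\le\varepsilon_{t_M}$. Since $s_{j+1}\le(M+1)T$, we get $1/T\le(M+1)^2/(Mt)$. Substituting in (15) and using $4M+1\le5M$ proves (7). □

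## 3 Applications

In sparse and low-rank estimation, the errors are small in a non-Euclidean norm while strong convexity is Euclidean. The Euclidean version of Algorithm 2 benefits from this without any modification.

**Proposition 3.** *Run Algorithm 2 with $M=1$ and the Euclidean norm, with $L$ and $\rho$ measured in that norm. Assume H2 and H3. Assume that H1 holds in another norm $\|\cdot\|$, whose dual satisfies $\|\theta-\theta^\star\|_\star\le\sqrt S\,\|\theta-\theta^\star\|_2$ on $\mathcal C$. With probability at least $1-\Delta$, for all $t\ge2$,*

$$h(\theta_t)\le\Big(\frac{80L}{\mu}\Big)^2\frac{S\,\varepsilon_{t_1}^2}{\mu}+\frac{2560\,L\rho^2}{t}.$$

The two examples below come from Lafond et al. (2015). Under their design and noise conditions, their Propositions 1 and 2 bound the error of the empirical gradient after $t$ observations by $\mathcal O(\sqrt{\log t/t})$. The bound holds with high probability, uniformly over $\mathcal C$ and over $t$ (after a burn-in for matrix completion). It therefore gives H1 at our query points.

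Our conclusions persist if the estimates are further altered in any way by an amount of the same order, for instance by rounding or compression. Analyses based on unbiased estimates do not cover this.

### 3.1 Online sparse learning

Here $f$ is an expected squared loss, $\mathcal C$ is an $\ell_1$ ball, and errors are measured in $\ell_\infty$. Suppose that the design covariance is positive definite, that the constraint is active, and that $\theta^\star$ has support $J$ of size $k$.

For $\theta\in\mathcal C$ and $d=\theta-\theta^\star$, the inequality $\|\theta\|_1\le\|\theta^\star\|_1$ gives $\|d_{J^c}\|_1\le\|d_J\|_1$. So we can take $S=4k$, and

$$h(\theta_t)=\mathcal O\big((L/\mu)^2k\varepsilon_t^2/\mu+L\rho^2/t\big)$$

with an absolute implied constant. No away steps are used, and no pyramidal width appears.

### 3.2 Online matrix completion

Here $\mathcal C$ is a trace-norm ball, errors are measured in operator norm, and $f$ is the expected negative log-likelihood of a non-degenerate exponential family under uniform sampling. The Hessian of $f$ is diagonal, continuous and positive, so H2 and H3 hold on $\mathcal C$.

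When the constraint is active, the minimizer is not interior and $\mathcal C$ is not a polytope. Neither fast rate of Lafond et al. (2015, 2016) then applies. Corollary 1 gives $\mathcal O(\log t/t)$ for every radius, with at most one top singular pair computed per iteration.

If the constraint is active and $\theta^\star$ has rank $k$, Proposition 3 holds with $S=8k$, by a standard decomposition (Negahban et al., 2012). Let $d''$ be the part of $d=\theta-\theta^\star$ orthogonal to the row and column spaces of $\theta^\star$, and let $d'=d-d''$. Then $d'$ has rank at most $2k$, and feasibility gives $\|d''\|_\star\le\|d'\|_\star$. Hence $\|d\|_\star\le2\sqrt{2k}\,\|d\|_2$, where $\|\cdot\|_2$ is the Frobenius norm.

## A Additional Results

### Proof of Corollary 1

Let $u$ minimize $f_v$ over $\mathcal C$, with $\|v\|\le\varepsilon$. For any $u^\star\in\Theta^\star$, convexity and the optimality of $u$ give

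$$h(u)\le\langle\nabla f(u),u-u^\star\rangle\le\langle v,u^\star-u\rangle\le\varepsilon\|u-u^\star\|_\star .\tag{16}$$

Hence $h(u)\le\varepsilon\operatorname{dist}(u,\Theta^\star)\le\varepsilon\rho$, with distances taken in $\|\cdot\|_\star$. We obtain three bounds on $\omega$.

- By compactness, $\operatorname{dist}(u,\Theta^\star)\to0$ uniformly as $h(u)\to0$. So $\omega(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$.
- Under the condition in (ii), $h(u)\le\varepsilon(h(u)/\lambda)^{1/p}$. So $\omega(\varepsilon)\le(\varepsilon^p/\lambda)^{1/(p-1)}$.
- Under H3, we can subtract $\frac\mu2\|u-\theta^\star\|_2^2$ from each upper bound in (16). In the Euclidean norm this gives $\omega(\varepsilon)\le\varepsilon^2/(2\mu)$.

As $\eta_t$ is non-decreasing, (4) gives $\varepsilon_{t_M}^2\le(t/t_M)\varepsilon_t^2$. Moreover $t/t_M\to(1+1/M)^2$ and $t/t_1\le7$. In the Euclidean norm, $\chi_M=(1+1/M)^2$. The four claims follow from (7). □

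### Curvature and comparison with (5)

Recall that $C_f$ is the least constant such that

$$f(x+\gamma(s-x))\le f(x)+\gamma\langle\nabla f(x),s-x\rangle+\gamma^2C_f/2$$

for all $x,s\in\mathcal C$ and $\gamma\in[0,1]$. Clearly H2 gives $C_f\le L\rho^2$. The converse is as follows.

**Lemma 4.** *If $\mathcal C$ contains a $\|\cdot\|_\star$-ball of radius $r$, then $\nabla f$ is $(C_f/r^2)$-Lipschitz in the sense of H2.*

*Proof.* Let $c$ be the center of the ball and let $0<\lambda<r$. Let $\tilde f$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\lambda$ around $0$. It is defined on the convex set $\mathcal C_\lambda$ of points whose closed $\lambda$-ball lies in $\mathcal C$. It is convex, it is smooth in the interior, and by averaging its curvature constant on $\mathcal C_\lambda$ is at most $C_f$.

Let $H\succeq0$ be its Hessian at an interior point $x$. Letting $\gamma\to0$ gives $\langle H(s-x),s-x\rangle\le C_f$ for all $s\in\mathcal C_\lambda$. Average this over $s=c\pm(r-\lambda)v$ with $\|v\|_\star\le1$, and drop the nonnegative term $\langle H(c-x),c-x\rangle$. We get

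$$\langle Hv,v\rangle\le C_f/(r-\lambda)^2 .$$

By the Cauchy–Schwarz inequality for $H$, the same bound holds for $\langle Hv,v'\rangle$ when $\|v'\|_\star\le1$. So $\nabla\tilde f$ is Lipschitz with this constant. Let $\lambda\to0$ and use the continuity of $\nabla f$. □

Now suppose that (5) applies, so that $\mathcal C$ contains a Euclidean ball of radius $\delta$. (We read $\delta$ as a Euclidean distance, as in Lafond et al., 2016.) Let the subscript $2$ denote Euclidean constants.

We have $2\delta\|\epsilon_t\|_2\le\max_{x,y\in\mathcal C}\langle\epsilon_t,x-y\rangle\le\rho\|\epsilon_t\|$, so we can take $\sigma_2=\rho\sigma/(2\delta)$. Lemma 4 allows $L_2=C_f/\delta^2$. Taking $\gamma=1$ in the definition of $C_f$ gives $\mu\rho_2^2\le C_f$. Therefore

$$\frac{\sigma_2^2}{\mu}=\frac{\rho^2\sigma^2}{4\delta^2\mu},\qquad \frac{L_2\rho_2^2}{t}\le\frac{C_f^2}{\delta^2\mu}\cdot\frac{K}{t+K-1}.$$

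This shows that (8) is at most an absolute constant times (5).

### Proof of Proposition 1

Let $\lambda=M/(M+1)$. By (6), there are $v$ with $\|v\|\le\varepsilon$ and a minimizer $u$ of $f_{\lambda v}$ over $\mathcal C$ such that $h(u)=\omega(\lambda\varepsilon)$. The function $h+Mh_v$ differs from $(M+1)f_{\lambda v}$ by a constant. It is therefore minimized at $u$, where its value is at least $h(u)$. □

### Proof of Proposition 2

Write $\theta_t=(\xi_t,\zeta_t)$ and take $\epsilon_t=(\varepsilon_t\operatorname{sign}\xi_t,0)$, with $\operatorname{sign}0=1$. The gradient estimate is then $(g_t,\zeta_t)$ with $|g_t|\ge\varepsilon_t$. We call the second coordinate the height.

In both cases we find a non-increasing sequence $b_t\to0$ such that

$$\zeta_{t+1}\ge\min\{\zeta_t,b_t/2\}\text{ for all large }t,\qquad \zeta_t>0\text{ for infinitely many }t.\tag{17}$$

For a large $t_0$ with $\zeta_{t_0}>0$, induction gives $\zeta_t\ge\min\{\zeta_{t_0},b_t/2\}$ for $t\ge t_0$. Hence $h(\theta_t)\ge b_t^2/8$ for all large $t$.

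**(i)** If $\zeta_t>0$, then $a_t=(\xi,|\xi|^p)$ with $|\xi|=\min\{1,(|g_t|/(p\zeta_t))^{1/(p-1)}\}$. Its height is therefore at least

$$\min\big\{1,(\varepsilon_t/(p\zeta_t))^{p/(p-1)}\big\}.$$

If $\zeta_t=0$, its height is $1$. In particular $\zeta_t>0$ for all $t\ge2$.

Let $b_t=(\varepsilon_t/p)^{p/(2p-1)}$, and take $t$ so large that $b_t\le1$ and $\gamma_t\le1/2$. If $\zeta_t\le b_t$, the height of $a_t$ is at least $b_t$, so $\zeta_{t+1}\ge\zeta_t$. If $\zeta_t>b_t$, then $\zeta_{t+1}\ge(1-\gamma_t)\zeta_t\ge b_t/2$. This proves (17). The argument applies to any step sizes in $(0,1]$ that are eventually at most $1/2$.

**(ii)** Let $b_t=\varepsilon_t/(2c)$. The linear objective is at most $c\zeta_t-\varepsilon_t$ at one of the upper vertices, and equals $-c\zeta_t$ at the lower vertex.

If $\zeta_t<b_t$, an upper vertex is selected and $\zeta_{t+1}=\zeta_t+\gamma_t(c-\zeta_t)\ge\zeta_t$. Otherwise $\zeta_{t+1}\ge b_t-2c\gamma_t\ge b_t/2$ for large $t$, since $\gamma_t=o(\varepsilon_t)$.

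The first case cannot hold for all large $t$, because $\sum_t\gamma_t=\infty$ would force $\zeta_t\to c$ while $b_t\to0$. So (17) holds. Finally, $c^2\le2\delta^2$ gives $b_t^2/8\ge\varepsilon_t^2/(64\delta^2)$. □

### Proof of Theorem 2

Fix a stage of length $T$ with errors bounded by $\varepsilon$. The phases fit in the stage, because $\sum_iN_i$ is an integer smaller than $T$. Set

$$m=256,\quad\beta_i=2^{i+2}L_0,\quad B_i=\kappa\beta_i\rho^2,\quad\tau_i=mB_i/N_i,\quad W=\omega(34\varepsilon)+4\varepsilon^2/\Lambda .$$

We use Lemma 1 with $M=1$ throughout. At an attempted anchor step, let $d=y-x$ and $P=-\langle g,d\rangle=\beta\psi(d)-q(y)$. Since $q(y)\le0$,

$$P\ge-q(y)\qquad\text{and}\qquad P\ge\tfrac\beta2\|d\|_\star^2 .\tag{18}$$

**Completed steps.** When (10) fails, convexity gives

$$f(y)-f(x)\le\langle g',d\rangle+\varepsilon\|d\|_\star\le-P/2+\varepsilon\|d\|_\star .$$

If $P>4\varepsilon\|d\|_\star$, then $y\ne x$ and $f(y)-f(x)\le-P/4\le q(y)/4$.

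Suppose instead that $P\le4\varepsilon\|d\|_\star$. If $d\ne0$, then (18) gives $\beta\|d\|_\star\le8\varepsilon$, and the failure of (10) gives $\|g'-g\|\le2\varepsilon$. Hence $\|w-\nabla f(y)\|\le11\varepsilon$. This bound is also true if $d=0$, since then $w=g$. By (12) and Lemma 1, $h(y)\le\omega(22\varepsilon)+2\tau$.

So the hypothesis of Lemma 3 holds in every phase with $\nu=1/4$ and $U=W+2\tau$, whatever the value of $\beta$.

**Aborted phases.** Suppose that (10) holds and $\beta\ge8\Lambda$. Then $d\ne0$, and by H2 and (18),

$$P/2<L\|d\|_\star^2+2\varepsilon\|d\|_\star\le P/4+2\varepsilon\|d\|_\star .$$

It follows that $P\le8\varepsilon\|d\|_\star$, $\beta\|d\|_\star\le16\varepsilon$ and $P-\beta\|d\|_\star^2\le16\varepsilon^2/\beta$. For every $u\in\mathcal C$,

$$\begin{aligned}\langle g,x-u\rangle&=P+\langle w,y-u\rangle-\beta\langle\nabla\psi(d),d+x-u\rangle\\&\le\tau+16\varepsilon^2/\beta+16\varepsilon\|x-u\|_\star .\end{aligned}$$

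Also $f(x)-f(u)\le\langle g,x-u\rangle+\varepsilon\|x-u\|_\star$. Lemma 1 with $b=17\varepsilon$ therefore gives $h(x)\le W+2\tau$.

**Combining the phases.** Let $n$ be the least $i\ge1$ with $\beta_i\ge8\Lambda$. Then $\beta_n\le16\Lambda$ and $n+1\le\log_2(8\Lambda/L_0)$. Since $\nu m/8=8$, the two preceding paragraphs show that phase $i$ satisfies

$$\begin{aligned}h(x_{\rm out})&\le\max\{W+2\tau_i,\ h(x_{\rm in})\}&&\text{for every }i,\\ h(x_{\rm out})&\le\max\{W+2\tau_i,\ h(x_{\rm in})-8\tau_i\}&&\text{for }i\ge n.\end{aligned}\tag{19}$$

By (14) and Lemma 1, the first point of the stage has $h\le W+L\rho^2\le W+B_n$.

Suppose first that $N_n\ge m$, and let $I\ge n$ be the largest index used. We have $N_i\le\frac94(N_{i+1}+1)$ for all $i\ge1$. For $i<I$ this gives $\tau_i\le\tau_{i+1}\le5\tau_i$. For $i=I$ it gives $N_I\le\frac94m$, so $\tau_I\ge\frac49B_I$.

The input of phase $I$ thus has $h\le W+10\tau_I$. By (19) and downward induction, the output of each phase $i\ge n$ has $h\le W+2\tau_i$. The later phases preserve $h\le W+2\tau_n$. As $N_n\ge T/(2(n+1)^2)$, the stage returns a point with

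$$h\le W+4m(n+1)^2B_n/T .\tag{20}$$

Suppose next that $N_n<m$. Every phase used then has $i<n$ and $\tau_i\le B_n$. So (19) gives $h\le W+2B_n$. Since $T<m(n+1)^2$, the bound (20) holds again.

As in Theorem 1, we have $T\ge t/4$ and $\varepsilon\le\varepsilon_{t_1}$ when this point is reported at time $t$. Substituting these and the bounds on $\beta_n$ and $n$ in (20) completes the proof. □

### Proof of Proposition 3

Fix a stage with error level $\varepsilon$. Let $b=\sqrt S\,\varepsilon$ and $W=(80L/\mu)^2b^2/\mu$. Every error $e$ in the stage satisfies

$$|\langle e,\theta-\theta^\star\rangle|\le b\|\theta-\theta^\star\|_2\qquad\text{for all }\theta\in\mathcal C .$$

It suffices to prove Lemma 2 and the bound on the first point of the stage with $W$ in place of $\omega(\chi_1\varepsilon)$. The rest of the proof of Theorem 1 is then unchanged.

Consider an anchor step at which (13) holds, and let $R=\|y-\theta^\star\|_2$. Then

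$$2L\|d\|_2^2\le-\langle e,d\rangle\le b(2R+\|d\|_2).$$

Separating the cases $\|d\|_2\le2R$ and $\|d\|_2>2R$ gives $L\|d\|_2\le b+\sqrt{2LbR}$. Since $\beta=5L$, we also have $\|w-e-\nabla f(y)\|_2\le6L\|d\|_2$. By H3,

$$h(y)+\tfrac\mu2R^2\le\langle\nabla f(y),y-\theta^\star\rangle\le\tau+7bR+6R\sqrt{2LbR}.$$

Now use $6\sqrt{2LbR}\le\mu R/4+72Lb/\mu$ and $L\ge\mu$ to obtain

$$h(y)\le\tau+79(L/\mu)bR-\tfrac\mu4R^2\le\tau+W .$$

For the first point $x$ of the stage, the argument of (14) with $u=\theta^\star$ gives $h(x)\le b\|x-\theta^\star\|_2+L\rho^2/2$. By H3,

$$b\|x-\theta^\star\|_2\le\tfrac\mu4\|x-\theta^\star\|_2^2+b^2/\mu\le h(x)/2+b^2/\mu .$$

Hence $h(x)\le2b^2/\mu+L\rho^2\le W+2\tau_{-1}$, as required. □
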